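# The shortest window of an estimating function in single-channel blind deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimating function for blind deconvolution has zero mean at the true channel, whatever the source density. We determine how many consecutive observations it must read, for a noiseless single-channel FIR system of order $N$ with generic coefficients and an i.i.d. zero-mean source. The shortest window admitting an estimating function that is nonsingular for some source has length $(1+o(1))\log N/\log\log N$. The lower bound covers all measurable functions of polynomial growth, and it is attained by polynomials. We also find a second threshold exactly. Below window length $\lfloor N/2\rfloor+2$, every estimating function is a polynomial plus a telescoping term, and some non-Gaussian sources admit no nonsingular one. From that length on, every non-Gaussian source with a smooth, rapidly decreasing density admits a nonsingular estimating function of linear growth.

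*Keywords:* Blind deconvolution; Semiparametric model; Estimating function; FIR channel; Window length; Lower bound

## 1. Introduction

Blind deconvolution is a semiparametric problem, with the channel as the parameter of interest and the source density as a nuisance. Estimating functions remove the nuisance without estimating it. Their geometry was developed by Amari and Kawanabe [4] and applied to instantaneous mixtures by Amari and Cardoso [3]. Functional differencing [6] is a related method in econometrics.

Zhang, Amari and Cichocki [16] carried this approach to finite impulse response (FIR) channels of order $N$. Their efficiency and superefficiency results rest on the family

$$\varphi(y(t))\,y(t-p)-\delta_{p0},\qquad 0\le p\le N, \tag{1}$$

where $y$ is the output of the inverse filter truncated at order $N$ and $\varphi$ is a free activation function. This family reads $2N+1$ consecutive observations. Because of the truncation, it is in general only approximately unbiased. We ask how far the window can be shortened under exact unbiasedness, and when the freedom to choose $\varphi$ is lost.

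The closest exact constructions are the linear cumulant equations [2,7,8]. The formula of Giannakis [7], for example, amounts to a cubic estimating function of window $N+1$. See [14] for recent cumulant methods. Moments of a fixed order $d$ require a window of order at least $N^{1/d}$, since a window of length $m$ has only $\binom{m+d}{d}$ moments up to that order. We know of no earlier lower bound that covers arbitrary estimating functions.

We answer both questions for one channel with generic coefficients. First, we prove that a free activation function is possible with window $\lfloor N/2\rfloor+2$, about a quarter of that of (1), and with no shorter window (Theorems 1 and 2). We then prove that nonsingular polynomial estimating functions persist down to window $(1+o(1))\log N/\log\log N$, and that no estimating function does asymptotically better (Theorems 3 and 4). Minimum phase is never assumed.

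**Nomenclature**

| Symbol | Meaning |
|---|---|
| $h$, $N$ | channel and its order |
| $m$, $M=N+m$ | window length, and number of source samples entering a window |
| $r$, $\kappa_j$ | source density and its cumulants |
| $\mathbf K_r$ | derivative matrix of an estimating function |
| $P_j$ | power sums of the channel |
| $\mathscr A$ | algebra generated by $P_2,P_3,\dots$ |
| $\mathscr S$ | algebra of stationary polynomials |

## 2. Problem formulation

We observe

$$x(t)=\sum_{p=0}^N h_p\,s(t-p),\qquad h\in\mathbb R^{N+1},\quad N\ge1.$$

The source is i.i.d. with density $r\in\mathscr R$, the set of zero-mean probability densities in the Schwartz class. We identify a finite sequence with its generating polynomial in $z$, so that products are convolutions. Missing coefficients are zero.

### 2.1. Estimating functions

Write $\mathbf x=(x_0,\dots,x_{m-1})$, where $x_i=x(t-i)$. Its characteristic function is

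$$\prod_{j=0}^{M-1}\phi\big((hu)_j\big),\qquad u=(u_0,\dots,u_{m-1}), \tag{2}$$

where $\phi$ is that of the source. For $h\ne0$ this is a Schwartz function depending smoothly on $h$.

A vector-valued Borel function $F$ of polynomial growth on $\mathbb R^m$ is an *estimating function of window $m$ at $h$* if

$$E_{h,r}[F(\mathbf x)]=0\qquad\text{for all }r\in\mathscr R.$$

Its derivative matrix is

$$\mathbf K_r=\frac{\partial}{\partial g}E_{g,r}[F(\mathbf x)]\Big|_{g=h}.$$

For a smooth family $F(\mathbf x,h)$, this equals $-E[\partial F/\partial h]$, the counterpart of the derivative operator of [16]. The scale indeterminacy gives $\mathbf K_rh=0$. We therefore call $F$ *nonsingular at $r$* if $\mathbf K_r$ has rank $N$. In our lower bounds, $F$ may have any number of components and may be chosen with knowledge of $h$ and $r$.

A *telescoping* function has the form $G(x_0,\dots,x_{m-2})-G(x_1,\dots,x_{m-1})$, with $G$ of polynomial growth. It has zero mean for every channel and so carries no information.

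To see the bias of (1), take $N=2$. Then $y(t)=s(t)+g_3s(t-3)+g_4s(t-4)$, and

$$E[\varphi(y(t))y(t-1)]=g_3E[\varphi(y(t))s(t-4)].$$

This is nonzero when $g_3g_4\ne0$ and $\varphi$ is strictly increasing.

### 2.2. Generic channels

We call $h$ *generic* if its coefficients are algebraically independent over $\mathbb Q$. Lebesgue-almost every channel is generic. The roots $\zeta_1,\dots,\zeta_N$ of a generic channel are also algebraically independent.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_l$ be algebraically independent over a field $\mathbb K\subset\mathbb C$. Let $U$ be a complex space of Laurent polynomials having a basis with coefficients in $\mathbb K$. If a nonzero element of $U$ vanishes at every $\zeta_i$, then $\dim U>l$.*

**Proof.** The subspace vanishing at $\zeta_1,\dots,\zeta_{i-1}$ has a basis over $\mathbb K(\zeta_1,\dots,\zeta_{i-1})$. No member of that basis vanishes at $\zeta_i$. Hence each of the $l$ conditions lowers the dimension by one. □

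## 3. Algebraic structure of the model

In this section, we describe the polynomial estimating functions.

### 3.1. Power sums

For finite sequences $h$ and $u$, put

$$P_j(h,u)=\sum_i (hu)_i^{\,j}.$$

With $h$ fixed, we regard $P_j$ as a form of degree $j$ in $u_0,\dots,u_{m-1}$. Let $\mathscr A=\mathbb C[P_2,P_3,\dots]$, and write $P_\lambda=\prod_iP_{\lambda_i}$ for a partition $\lambda$.

A function $\psi(u)$ is *stationary* if $\psi(0,v)=\psi(v,0)$ for all $v$ of length $m-1$. The stationary polynomials form a graded algebra $\mathscr S$, which contains $\mathscr A$ for every channel. Subscripts on these algebras denote homogeneous parts.

A *shape* is an exponent vector $\alpha\in\mathbb N^m$ with $\alpha_0\ge1$. Its *span* is $1+\max\{i:\alpha_i>0\}$. Let $[\alpha]$ be the sum of all translates of the monomial $u^\alpha$ that fit in the window. The forms $[\alpha]$, together with $1$, are a basis of $\mathscr S$.

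For a polynomial $F$, define $\langle F,f\rangle=(F(\partial)f)(0)$. The moment–cumulant formula reads

$$E_{g,r}[F]=\Big\langle F,\ \exp\sum_{j\ge2}\frac{\kappa_j}{j!}P_j(g,\cdot)\Big\rangle. \tag{3}$$

**Lemma 2.** *A polynomial $F$ is an estimating function at $h$ if and only if $\langle F,\mathscr A\rangle=0$. If this holds and $\mathscr A_d=\mathscr S_d$ for all $d\ge D$, then deleting the terms of $F$ of degree at least $D$ changes none of the expectations $E_{g,r}[F]$.*

**Proof.** In (3), the coefficient of $\prod_i\kappa_{\lambda_i}$ is a positive multiple of $\langle F,P_\lambda\rangle$. Compactly supported perturbations of a Gaussian density realize an open set of vectors $(\kappa_2,\dots,\kappa_d)$, for every $d$. This proves the first assertion. The deleted terms annihilate $\mathscr S$, so the second follows from (3). □

### 3.2. Bursts

Suppose that a channel consists of short sequences, called *bursts*, separated by at least $m-1$ zeros. Its power sums are then the sums of those of its bursts. We allow complex bursts, since they serve only to show that certain polynomials in $h$ are not identically zero.

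**Lemma 3.** *Let $\alpha$ be a shape of degree $j$ and span at most $L$, where $2\le j\le k$. There is a list of at most $k\prod_i(\alpha_i+1)$ bursts $b\in\mathbb C^L$ such that*

$$\sum_bP_j(b,\cdot)=[\alpha],\qquad \sum_bP_i(b,\cdot)=0\quad(2\le i\le k,\ i\ne j).$$

**Proof.** The map $b\mapsto P_j(b,\cdot)$ is homogeneous of degree $j$, and its coefficient at $\prod_i b_{L-1-i}^{\alpha_i}$ is $\binom j\alpha[\alpha]$. A mixed finite difference extracts this coefficient. Hence $[\alpha]=\sum_\mu c_\mu P_j(b^\mu,\cdot)$, with $\prod_i(\alpha_i+1)$ terms.

By Newton's identities, there are $t_1,\dots,t_k\in\mathbb C$ whose $j$th power sum is $c_\mu$ and whose other power sums of orders $1,\dots,k$ vanish. Replace $b^\mu$ by $t_1b^\mu,\dots,t_kb^\mu$. □

## 4. The threshold for free activation functions

In this section, $h$ is generic. Put $P=(P_2,\dots,P_{2M+1})$. By Vandermonde's determinant, $P(u)$ determines the multiset of coefficients of $hu$ for $u\in\mathbb C^m$.

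### 4.1. Short windows

We first need the fibres of $P$. Part (i) below is an auxiliary statement of the kind studied in unlabeled sensing [15]; see [10] for Toeplitz matrices.

**Lemma 4.** *Let $2m\le N+2$ and $0\ne a\in\mathbb C^m$.*

(i) *If $b\in\mathbb C^m$ and $P(b)=P(a)$, then $b$ is a translate of $a$.*

(ii) *Let $I$ be the union of all intervals of $m$ integers containing the support of $a$. As a map on $\mathbb C^I$, $P$ has injective differential at $a$.*

**Proof.** (i) Translate $a$ and $b$ so that their constant terms are nonzero. There is a permutation $\pi$ of $\{0,\dots,M-1\}$ with $(ha)^\pi=hb$, where $(w^\pi)_i=w_{\pi(i)}$. Let $\theta=b/a$ and

$$U_j=\{w\in\mathbb C^M:\ w(\zeta_i)=w^\pi(\zeta_i)=0\text{ for }i\le j\}.$$

We have $M\le2N$ and $ha\in U_N$, so $\dim U_{j-1}-\dim U_j\le1$ for some $j$. Thus $vw^\pi-wv^\pi$ vanishes at $\zeta_j$ for all $v,w\in U_{j-1}$. Taking a basis over $\mathbb Q(\zeta_1,\dots,\zeta_{j-1})$ shows that it vanishes identically.

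Hence $\theta=v^\pi/v$ for a basis element $v$. In lowest terms with monic denominator, $\theta$ therefore has coefficients in $\mathbb Q(\zeta_1,\dots,\zeta_{N-1})$. Any root can be placed last, so $\theta\in\mathbb Q(z)$. By Lemma 1, the space

$$U=\{w\in\mathbb C^M:\ w^\pi=\theta w\}$$

has dimension $d\ge N+1$.

Suppose that $\theta\ne1$, and let $e\ge0$ be the order of vanishing of $\theta-1$ at zero. Let $O$ be the set of orders at zero of the nonzero elements of $U$, so that $|O|=d$. Let $f$ be the number of fixed points of $\pi$.

If $w\in U$ has order $i$, so does $w^\pi$. Hence $\pi(i)\ge i$ and $\pi^{-1}(i)\ge i$. It follows that $\pi$ maps the nonfixed points of $O$ to nonfixed points outside $O$, which gives $2d\le M+f$. Also, $w^\pi-w$ has order $i+e$, so $i+e$ is not fixed. This gives $d\le M-f$. Adding the two bounds, we get $3d\le2M\le3N+2$, a contradiction.

(ii) Let $b\in\mathbb C^I$ lie in the kernel. By Vandermonde's determinant, $hb$ sums to zero over each set on which $ha$ takes a given nonzero value. The indicators of these disjoint sets span a space containing $ha$. By Lemma 1, there are at least $N+1$ of them.

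These sets and the support of $hb$ lie in an interval of $|I|+N\le2N+1$ integers. Thus $hb$ lies in a space with a rational basis and dimension at most $N$. Lemma 1 gives $b=0$. □

A stationary function $\psi$ with $\psi(0)=0$ extends to all finite sequences by

$$\tilde\psi(b)=\sum_{j\in\mathbb Z}\big[\psi(b_j,\dots,b_{j+m-1})-\psi(b_j,\dots,b_{j+m-2},0)\big].$$

The extension is translation invariant. On the original window, the sum telescopes to $\psi$.

Suppose that $\psi$ is smooth, $a\ne0$ and $2m\le N+2$. By Lemma 4(ii), there is a smooth $\Psi_a$ with $\tilde\psi=\Psi_a\circ P$ near $a$ in $\mathbb R^I$. Lemma 4(i) and translation invariance then give

$$\psi=\Psi_a\circ P\quad\text{near every point of the fibre }P^{-1}(P(a))\subset\mathbb R^m. \tag{4}$$

For polynomial $\psi$, the same holds in $\mathbb C^m$ with $\Psi_a$ holomorphic.

**Lemma 5.** *If $2m\le N+2$, every estimating function of window $m$ at $h$ equals, almost everywhere, a polynomial plus a telescoping function.*

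**Proof.** We may take $F$ scalar. Define a tempered distribution $\Lambda$ by $\Lambda(\hat f)=\int Ff$, where $\hat f(u)=\int f(\mathbf x)e^{iu\cdot\mathbf x}\,d\mathbf x$.

*Step 1: $\Lambda(\Psi\circ P)=0$ for every $\Psi\in C_c^\infty(\mathbb R^{2M})$.* By hypothesis, $\Lambda$ annihilates (2). Apply this with $r$ proportional to $\gamma+\varepsilon\mu$, where $\gamma$ is the standard Gaussian density, $\mu\in C_c^\infty$ and $\int s\mu(s)\,ds=0$. Take the coefficient of $\varepsilon^M$, polarize, and pass to limits. We obtain

$$\Lambda\big(u\mapsto\Xi(hu)\big)=0 \tag{5}$$

whenever $\Xi$ is a symmetrized tensor product of Schwartz functions with zero derivative at the origin.

These products span a dense subspace of the symmetric Schwartz functions satisfying $\partial_j\Xi=0$ on $\{w_j=0\}$ for every $j$. To see this, approximate $\Xi$ by sums of tensor products, apply the continuous projection $\phi(\tau)\mapsto\phi(\tau)-\phi'(0)\tau e^{-\tau^2}$ in each variable, and symmetrize. In particular, (5) holds for $\Xi(w)=\Psi(\sum w_j^2,\dots,\sum w_j^{2M+1})$.

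*Step 2: $\Lambda(\psi)=0$ for every stationary $\psi\in C_c^\infty(\mathbb R^m\setminus\{0\})$.* The map $P$ is proper, because $P_2$ is positive definite. Hence the equality in (4) holds for all $u$ with $P(u)$ sufficiently close to $P(a)$. A partition of unity on the compact set $P(\operatorname{supp}\psi)$ gives $\psi=\Psi\circ P$ with $\Psi\in C_c^\infty$. Step 1 now applies.

*Step 3: removal of the telescoping part.* We use a finite form of Gordin's decomposition [9]. Choose a real Schwartz function $\nu$ with $\chi=\hat\nu\in C_c^\infty$ and $\chi(0)=1$. Define

$$\mathsf BF=\int F(\xi,x_0,\dots,x_{m-2})\nu(\xi)\,d\xi,\qquad \mathsf CF=\int F(\xi,x_1,\dots,x_{m-1})\nu(\xi)\,d\xi,$$

and

$$F^\circ=(\mathrm{Id}-\mathsf C)\sum_{j=0}^{m-1}\mathsf B^jF=F-\mathsf B^mF+(\mathsf B-\mathsf C)\sum_{j=0}^{m-1}\mathsf B^jF.$$

Here $\mathsf B^mF$ is constant and the last term is telescoping.

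For $\hat f\in C_c^\infty(\mathbb R^m\setminus\{0\})$, put $\eta(u)=\hat f(u)-\chi(u_0)\hat f(0,u_1,\dots,u_{m-1})$. Then $\int F^\circ f=\Lambda(\psi)$, where

$$\psi(u)=\sum_{j=0}^{m-1}\chi(u_0)\cdots\chi(u_{j-1})\,\eta(u_j,\dots,u_{m-1},0,\dots,0).$$

This function has compact support away from zero. It is stationary because $\eta$ vanishes on $\{u_0=0\}$. By Step 2, the Fourier transform of $F^\circ$ is supported at the origin. Hence $F^\circ$ is a polynomial almost everywhere. □

**Lemma 6.** *If $2m\le N+2$, then $\mathscr A_d=\mathscr S_d$ for all sufficiently large $d$.*

**Proof.** Let $\mathscr A'=\mathbb C[P_2,\dots,P_{2M+1}]$. These forms have no common complex zero except the origin, so $\mathbb C[u]$ is a finite $\mathscr A'$-module.

Let $\mathfrak m$ be a maximal ideal of $\mathscr A'$ other than that of the origin. It corresponds to a value $P(a)$ with $a\ne0$. Let $\psi\in\mathscr S$ satisfy $\psi(0)=0$. Membership in the ideal $\mathfrak m^j\mathbb C[u]$ can be tested locally at its finitely many zeros. Truncating the Taylor series of $\Psi_a$ in (4) therefore gives

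$$\psi\in\mathscr A'+\mathfrak m^j\mathbb C[u]\qquad\text{for every }j.$$

By Krull's intersection theorem, $\psi$ vanishes in the localization $(\mathbb C[u]/\mathscr A')_{\mathfrak m}$. Thus the finite graded module $\mathscr S/\mathscr A'$ is supported only at the origin, and so has finite dimension. □

**Theorem 1.** *Let $h$ be generic and $m\le\lfloor N/2\rfloor+1$. For estimating functions of window $m$ at $h$, the following hold.*

(a) *Each is a polynomial plus a telescoping function, almost everywhere.*

(b) *If $F(\mathbf x)=o(|\mathbf x|^2)$ at infinity, then $\mathbf K_r=0$ for every $r\in\mathscr R$.*

(c) *There is a non-Gaussian $r\in\mathscr R$ at which all of them satisfy $\operatorname{rank}\mathbf K_r\le m-1<N$.*

**Proof.** Part (a) is Lemma 5.

For (b), sum $F$ over all windows of a cyclic sequence of $2m$ variables. The telescoping part cancels. The cyclic sum of the polynomial part has subquadratic growth, so it is affine. Distinct shapes have distinct cyclic orbits. Hence, for each shape of degree at least two, the coefficients of its translates sum to zero. By stationarity and the zero mean of the source, $E_{g,r}[F]$ does not depend on $g$.

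For (c), Lemmas 2, 5 and 6 give a number $D\ge2$ such that $E_{g,r}[F]$ involves only source moments of order at most $D$, for every estimating function $F$. Take $r=\gamma+\varepsilon\mu$, where $\mu$ is the $(D+1)$st derivative of a bump function and $\varepsilon>0$ is small. Then $r$ is non-Gaussian and $E_{g,r}[F]=E_{g,\gamma}[F]$. The latter is a polynomial in the $m$ autocovariances of the window, and it vanishes along the ray through their true value. Its derivative thus has rank at most $m-1$. □

### 4.2. A family at the threshold

One more observation suffices for an exact family of Bussgang type [5]. Let $p_1=\lfloor(N+1)/2\rfloor$ and $p_2=\lceil(N+1)/2\rceil$. The $N+1$ equations

$$(hb)_j=0,\qquad 0\le j\le N, \tag{6}$$

have a solution $b=(b_{-p_1},\dots,b_{p_2})$ whose entries are polynomials in $h$ with rational coefficients, not all zero. For a vector $\boldsymbol\varphi$ of activation functions, define

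$$F(\mathbf x,h)=\sum_{p=0}^{p_2}b_p\,\boldsymbol\varphi(x_0)\,x_p+\sum_{p=1}^{p_1}b_{-p}\,\boldsymbol\varphi(x_p)\,x_0. \tag{7}$$

**Theorem 2.** *For every Borel $\boldsymbol\varphi$ of polynomial growth, (7) is an estimating function of window $\lfloor N/2\rfloor+2$. If $h$ is generic and $r\in\mathscr R$ is non-Gaussian, then (7) is nonsingular at $r$ for a suitable choice of $N+1$ sines and cosines as activation functions.*

**Proof.** By stationarity and independence,

$$E_{g,r}[F(\mathbf x,h)]=\sum_{j=0}^N(gb)_j\,E_{g,r}[\boldsymbol\varphi(x(t))s(t-j)].$$

This vanishes at $g=h$. Moreover, $\mathbf K_r\dot h=\Gamma\,((\dot hb)_j)_{j=0}^N$, where $\Gamma$ has columns $E_{h,r}[\boldsymbol\varphi(x(t))s(t-j)]$.

We first make $\Gamma$ invertible. Suppose that $\sum_jc_jE[e^{i\tau x(t)}s(t-j)]=0$ for all $\tau$. Then $\sum_jc_j(\log\phi)'(\tau h_j)=0$ near zero, so

$$\kappa_l\sum_jc_jh_j^{l-1}=0\qquad(l\ge2).$$

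By Marcinkiewicz's theorem [12], a non-Gaussian law with all moments has infinitely many nonzero cumulants. Since the $|h_j|$ are distinct and nonzero, we get $c=0$. Hence some $N+1$ sines and cosines make $\Gamma$ invertible.

Now suppose that $\dot h$ satisfies (6) and is not proportional to $h$. Write $hb=A+B$ and $\dot hb=A'+B'$, where $A,A'$ have negative exponents and $B,B'$ have exponents above $N$. Then

$$\dot hA-hA'=hB'-\dot hB.$$

The two sides have disjoint supports, so both vanish. Some root $\zeta$ of $h$ is not a root of $\dot h$, and therefore $A(\zeta)=B(\zeta)=0$. Thus $hb$ lies in a space of dimension $p_1+p_2-2=N-1$ with a basis over $\mathbb Q(\zeta)$. It is nonzero and vanishes at the other $N-1$ roots, contrary to Lemma 1. □

## 5. Lower bound on the window

In this section, we bound the rank attainable with a given window. This requires a quantitative version of Lemma 6. The difficulty is that the model supplies only one generator in each degree.

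**Lemma 7.** *For $m\ge2$ there are an integer $D=O(m^2\log^{10}m)$ and forms $f_j\in\mathscr S_j$, $2\le j\le D$, such that $\mathbb C[f_2,\dots,f_D]$ contains $\mathscr S_d$ for every $d\ge D$.*

We prove this lemma in Appendix A.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If a generic channel of order $N$ has an estimating function of window $m\ge2$ that is nonsingular at some $r\in\mathscr R$, then*

$$N\le(Cm\log^{10}m)^m.$$

**Proof.** Take $D$ from Lemma 7 and put $\Delta=\binom{D+m}{m}$. Since $\Delta\le(e(D+m)/m)^m$, it suffices to prove $N<2m\Delta$. Suppose that $N\ge2m\Delta$.

Let $V=\bigoplus_{j=2}^D\mathscr S_j$, which has dimension at most $\Delta$. By Lemma 3, the values of

$$b\mapsto(P_2(b,\cdot),\dots,P_D(b,\cdot)),\qquad b\in\mathbb C^m,$$

span $V$. This map vanishes at zero, so its directional derivatives at all points also span $V$. Choose a basis of such derivatives, and use the corresponding points as separated bursts in one channel. They fit in $N+1$ taps. At this channel, the map $g\mapsto(P_2(g,\cdot),\dots,P_D(g,\cdot))$ has surjective differential.

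The coordinates of this map in the basis $[\alpha]$ are therefore algebraically independent polynomials over $\mathbb Q$. Their values at a generic $h$ are algebraically independent numbers.

Fix $d\ge D$. Products of forms $f_2,\dots,f_D$ span $\mathscr S_d$ as soon as a suitable minor is nonzero. That minor is an integer polynomial in their coordinates, and by Lemma 7 it can be chosen not identically zero. Hence $\mathscr A_d=\mathscr S_d$ at $h$.

Since $2m\le N$, Lemmas 5 and 2 apply. The vector $E_{g,r}[F]$ is a fixed linear function of the moments of degree less than $D$. Consequently $\operatorname{rank}\mathbf K_r\le\Delta<N$, a contradiction. □

## 6. Estimating functions attaining the bound

In this section, we construct nonsingular estimating functions for channels of order $m^{(1-o(1))m}$. Let $m$ be sufficiently large, and put

$$\rho=\lfloor m/12\rfloor,\qquad k=\lfloor\rho^2/100\rfloor,\qquad q=\lfloor k/(2m)\rfloor.$$

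Thus $q$ is of order $m$.

**Lemma 8.** *There are shapes $\alpha^j$ of degree $j$, for $2\le j\le k$, with the following properties.*

(i) *The span is at most $m/2$, and the last two positions of the span are occupied.*

(ii) *$\alpha^j_1\ge\alpha^j_0\ge j/6$, and $\prod_i(\alpha^j_i+1)\le(k+1)^22^{\rho+2}$.*

(iii) *The map $\lambda\mapsto\sum_i\alpha^{\lambda_i}$ is injective on partitions of size at most $k$ with all parts at least two.*

**Proof.** Put $u^{\alpha^j}=u_0^{\lfloor e_j/2\rfloor}u_1^{\lceil e_j/2\rceil}y_j$, where $e_j=j-\deg y_j$ and

$$y_j=\begin{cases}1,&j=2,3,\\ u_{j-2}u_{j-1},&4\le j\le4\rho,\\ u_{5\rho}u_{5\rho+1}\prod_{i\in S_j}u_i,&j>4\rho.\end{cases}$$

Here the $S_j$ are independent uniform random subsets of $\{4\rho,\dots,5\rho-1\}$. Since $e_j\ge\max(2,j/2)$, properties (i) and (ii) hold.

The partition generating function bounds the number of partitions of size at most $k$ by $\exp(k\tau+\pi^2/(6\tau))$ for every $\tau>0$, and hence by $e^{3\sqrt k}$. Two different multisets of parts exceeding $4\rho$ give equal exponents at all $\rho$ random positions with probability at most $2^{-\rho}$. As $e^{6\sqrt k}<2^\rho$, some choice of the $S_j$ distinguishes all these multisets.

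Positions $2,\dots,4\rho-1$ determine the multiplicities of the parts $4,\dots,4\rho$ by a triangular system. Positions $0$ and $1$ then determine those of $2$ and $3$. □

The next proof uses the classical duality between derivatives of power sums and double points [11].

**Lemma 9.** *Let $2^m\le N\le q^{m-1}$, and let $h$ be generic. Let $\mathscr L$ be the set of partitions of $k$ with at least two parts, all at least two. Then the forms*

$$\partial P_k/\partial h_p\quad(0\le p\le N),\qquad P_\lambda\quad(\lambda\in\mathscr L)$$

*are linearly independent.*

**Proof.** It suffices to find one complex channel with this property. Write $\mathbf v_j=(h_j,h_{j-1},\dots,h_{j-m+1})$, and use a dot for the derivative in a direction $\dot h\in\mathbb C^{N+1}$. For every form $G$ of degree $k$,

$$\langle G,\dot P_k\rangle=k!\sum_j\nabla G(\mathbf v_j)\cdot\dot{\mathbf v}_j. \tag{8}$$

By Lemmas 3 and 8, there are $B\le k^2(k+1)^22^{\rho+2}\le2^{m/4}$ bursts of length $m-2$ whose power sums add up to $[\alpha^j]$ for every $2\le j\le k$.

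Let $\mathscr H$ be the linear space of channels consisting of $B$ arbitrary bursts of length $m-2$, each followed by $m-1$ zeros, and then a tail $\varepsilon\tau$ with $\varepsilon\in\mathbb C$. The fixed sequence $\tau$ fills the remaining taps, whose number lies between $m$ and $q^{m-1}$. Its entries are $q$th roots of unity. Their successive ratios follow a de Bruijn sequence [1], in which no string of length $m-1$ repeats. Thus no two segments of $\tau$ of length $m$ are proportional.

*Step 1: an operator that annihilates $\dot P_k$.* Put

$$\mathcal D(\mathbf x)=x_0^2\,x_{m-2}x_{m-1}(x_0^q-x_1^q)^2.$$

For $h\in\mathscr H$, every $\mathbf v_j$ satisfies $x_0=0$, or $x_{m-2}=x_{m-1}=0$, or $x_0^q=x_1^q$. Hence $\mathcal D$ and its gradient vanish at every $\mathbf v_j$. Applying (8) to multiples of $\mathcal D$ gives $\mathcal D(\partial)\dot P_k=0$ for all $\dot h$.

*Step 2: the forms $\mathcal D(\partial)P_\lambda$ are independent at some point of $\mathscr H$.* Take $\varepsilon=0$ and $P_j=[\alpha^j]$. Order monomials lexicographically, with $u_0>u_1>\cdots$. All coefficients of $P_\lambda$ are nonnegative. Its largest monomial divisible by $u_{m-1}$ is obtained by placing one factor at the right end of the window and all others at the left end. The factor on the right has the least value of $\alpha^{\lambda_i}_0$.

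By Lemma 8, this monomial contains $u_{m-2}u_{m-1}$, and its exponents of $u_0$ and $u_1$ are at least $k/12\ge2q$. It also determines $\lambda$: its degree in the right half of the window gives one part, and its left half gives the others.

The least monomial of $\mathcal D(u)$ is $u_0^2u_1^{2q}u_{m-2}u_{m-1}$. Dividing by it gives the leading monomial of $\mathcal D(\partial)P_\lambda$. These leading monomials are distinct, which proves independence.

*Step 3: the map $\dot h\mapsto\dot P_k$ is injective at a general point of $\mathscr H$.* Suppose that $\dot P_k=0$. We show that $\dot{\mathbf v}_j=0$ whenever the support $S$ of $\mathbf v_j$ has at least $m/2$ elements, by descending induction on $|S|$.

We construct a form $g$ of degree less than $k/2$ that is nonzero at $\mathbf v_j$ and vanishes at every other $\mathbf v_i$ whose support is no larger. The factor $\prod_{l\in S}x_l$ deals with all supports other than $S$. For support exactly $S$, there are two cases.

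- If $|S|=m$, the vectors are segments of the tail. Multiply by the factors $x_l-\zeta x_{l+1}$, with $0\le l<m-1$ and $\zeta^q=1$, that do not vanish at $\mathbf v_j$. The total degree is $m+(m-1)(q-1)<k/2$.
- If $|S|<m$, there is at most one such vector from each burst and at most one from the tail. Those from the bursts are general points of $\mathbb C^S$. The forms of degree $m$ on $\mathbb C^S$ have dimension at least $2^{|S|-1}\ge B+1$, so one of them separates $\mathbf v_j$ from the others. The total degree is at most $2m<k/2$.

Take $G=g^2G'$ in (8). By the induction hypothesis, only the term with index $j$ remains. The gradients $\nabla G(\mathbf v_j)$ fill $\mathbb C^m$: forms $G'$ vanishing at $\mathbf v_j$ give the hyperplane annihilating $\mathbf v_j$, and by Euler's identity any other $G'$ gives a vector outside it. Hence $\dot{\mathbf v}_j=0$.

Every tap, including each zero tap, occurs in some $\mathbf v_j$ with at least $m/2$ nonzero entries. Therefore $\dot h=0$.

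Steps 2 and 3 define nonempty Zariski-open subsets of $\mathscr H$, so both hold at a common point. There, a relation $\dot P_k+\sum c_\lambda P_\lambda=0$ gives $c=0$ on applying $\mathcal D(\partial)$, and then $\dot h=0$. □

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $m\ge C$ and $2^m\le N\le(m/C)^m$. Then there is a polynomial map $F(\mathbf x,h)$ with $N$ components, homogeneous of degree $k\le m^2$ in $\mathbf x$, that is an estimating function of window $m$ at every channel of order $N$. For each generic $h$ and each value of $(\kappa_2,\dots,\kappa_{k-1})$, it is nonsingular for all but at most $N$ values of $\kappa_k$.*

**Proof.** For large $C$ we have $(m/C)^m\le q^{m-1}$. By Lemma 9 and Cramer's rule, there are forms $F_1,\dots,F_N$ of degree $k$ with coefficients in $\mathbb Q[h]$, and a nonzero $c\in\mathbb Q[h]$, such that identically in $h$ and $\dot h$,

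$$\langle F_p,P_\lambda\rangle=0\quad(\lambda\in\mathscr L),\qquad \langle F_p,\dot P_k\rangle=c(h)(h_0\dot h_p-h_p\dot h_0).$$

Taking $\dot h=h$ gives $\langle F_p,P_k\rangle=0$. By Lemma 2, $F$ is an estimating function.

Differentiate (3). Columns $1,\dots,N$ of $\mathbf K_r$ form the matrix

$$\frac{\kappa_k\,c(h)h_0}{k!}\,\mathbf I+\mathbf K',$$

where $\mathbf K'$ involves only lower cumulants. For generic $h$, its determinant is a polynomial of degree $N$ in $\kappa_k$. □

**Corollary 1.** *For a generic channel of order $N$, let $m_0(h)$ be the least window of an estimating function that is nonsingular at some $r\in\mathscr R$. Uniformly over generic $h$, as $N\to\infty$,*

$$m_0(h)=(1+o(1))\frac{\log N}{\log\log N}.$$

**Proof.** A window can always be enlarged, so Theorem 3 gives $m_0\to\infty$ and $\log N\le(1+o(1))m_0\log m_0$.

Conversely, take the least $m\ge C$ with $(m/C)^m\ge N$, where $C$ is as in Theorem 4. Then $\log N=m\log m+O(m)$, so $N\ge2^m$ for large $N$. Theorem 4 applies. The attainable cumulant vectors contain an open set, so some $r\in\mathscr R$ avoids the exceptional values. □

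## 7. Conclusion

For a generic single channel, the window $2N+1$ of the family in [16] can be reduced to $\lfloor N/2\rfloor+2$ with exact unbiasedness and a free activation function, and no further. With polynomials it can be reduced to $(1+o(1))\log N/\log\log N$, and this is optimal among all estimating functions.

These results concern existence and nonsingularity. The constants in Section 6 are large, and we make no claim about the variance of the resulting estimators. The lower bounds do not cover methods that estimate the source distribution jointly with the channel. We have not determined the thresholds for several channels.

## Appendix A. Proof of Lemma 7

We expand stationary polynomials in products of Fourier coefficients whose frequencies sum to zero. We then collect a stock of short products, which absorbs whatever remains. The last idea is borrowed from the absorbing method in combinatorics [13].

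### A.1. Words and moves

Let $n=2^\nu$ be the least power of two with $n\ge32m(\nu+1)^2$. Then $\nu=O(\log m)$ and $n=O(m\log^2m)$. Put $\omega=e^{2\pi i/n}$ and $X_a=u(\omega^a)$ for $a\in\mathbb Z_n$.

A *word* is a multiset of elements of $\mathbb Z_n$, called letters, with sum zero. We identify it with its multiplicity vector and write $e_a$ for the unit vectors. For a word $w$, the product $X_w=\prod_{a\in w}X_a$ is stationary.

The words of length $d$ span $\mathscr S_d$. Indeed, set $u_m=\dots=u_{n-1}=0$ and write

$$[\alpha]=\sum_{c\in\mathbb Z_n}\prod_iu_{i+c}^{\alpha_i}.$$

After Fourier inversion, the sum over $c$ leaves only products whose frequencies sum to zero.

The Laurent polynomial $u(z)u(\omega^c/z)$ has exponents between $1-m$ and $m-1$. By interpolation,

$$X_aX_{c-a}\in\operatorname{span}\{X_bX_{c-b}:b\in S\}\qquad\text{if }|S|\ge2m-1. \tag{9}$$

Thus, in proving a spanning statement, we may *move* a letter into any such set $S$, at the cost of changing one other chosen letter.

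### A.2. Generators of distinct degrees

Let $\Sigma=\{1,2,4,\dots,n/2\}$. The *blocks* are the words

$$\{a,-a\},\qquad\{a,a,-2a\},\qquad\{a,-a-s,-a-s',a+s+s'\}\quad(s,s'\in\Sigma).$$

Blocks of the first kind are called *pairs*. The set of blocks is closed under negation and has $J=O(n\nu^2)$ members. Each letter has total multiplicity at most $5\nu^2$ over all blocks.

Let $\beta$ be the least positive integer with $2^\beta\ge4J\beta$. For each block $\tau$ and each $0\le i<\beta$, choose $g_{\tau i}\in\{1,\dots,4J\beta\}$ so that all the forms

$$X_\tau^{g_{\tau i}},\qquad X_\tau^{g_{\tau i}+2^i}$$

have distinct degrees. A greedy choice works, because each earlier degree excludes at most two values. These forms are our $f_j$, and the remaining $f_j$ are zero.

Fix $\tau$ and multiply together one of the two forms for each $i$. This produces $2^\beta$ consecutive powers of $X_\tau$. Multiplying further by powers of $X_\tau^{g_{\tau0}}$, we obtain

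$$X_\tau^e\in\mathbb C[f_2,f_3,\dots]\qquad\text{for all }e\ge4J\beta^2. \tag{10}$$

Put

$$E=\max(4J\beta^2,\ C_0m\nu^2),\qquad L=(10\nu^2+1)E,\qquad D=Ln+2m,$$

where the absolute constant $C_0$ is fixed in Section A.4. Then $D=O(m^2\log^{10}m)$, and all the chosen degrees lie between $2$ and $D$. Fix $d\ge D$.

### A.3. A stock of pairs

In a word of length at least $2m+1$, move the first $2m-1$ letters to distinct values, using the last letter as partner. Then move the next letter to the negative of one of them. Each resulting word contains a pair. Repeating this, we reduce to words made of at least $Ln/2$ pairs and a *remainder*, which is a word of length $l\in\{2m-1,2m\}$.

Now process the pairs one at a time, using (9) with $c=0$. As long as at least $2m-1$ values in $\{1,\dots,n/2-1\}$ have received fewer than $L$ pairs, move the next pair to one of those values. This process stops before the pairs run out.

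Let $G$ consist of the values that received $L$ pairs, together with their negatives. Move all other pairs into $G$. We now have

$$G=-G,\qquad 0,n/2\notin G,\qquad|\mathbb Z_n\setminus G|\le4m.$$

The word consists of the remainder and a *stock* of pairs in $G$, each present at least $L$ times.

### A.4. Reduction of the remainder

Call a block *good* if its letters lie in $G$. Write $v\equiv v'$ *at cost $c$* if $v-v'$ is an integer combination of good blocks whose coefficients have absolute sum at most $c$. Subtracting two pairs from a block of length four gives

$$e_{a+s+s'}-e_{a+s'}\equiv e_{a+s}-e_a \tag{11}$$

at cost $3$, provided that the four indices lie in $G$.

For $o,a\in\mathbb Z_n$, write $a-o=\sum_{s\in\Sigma}\epsilon_s(a)s$ in binary. Adding the digits successively gives a path $o=a_0,a_1,\dots,a_\nu=a$. Call $a$ *reachable* if all the points $a_i$ and $a_i+s$, $s\in\Sigma$, lie in $G$.

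When $o$ and $a$ are independent and uniform, each of these $(\nu+1)^2$ points is uniform. The probability of failure is therefore at most $4m(\nu+1)^2/n\le1/8$. Fix an $o$ whose reachable set $G'\subset G$ has at least $7n/8$ elements.

Put $\delta_s=e_{o+s}-e_o$. Transporting each step of the path back to $o$ by (11) gives

$$e_a\equiv e_o+\sum_s\epsilon_s(a)\delta_s\qquad(a\in G') \tag{12}$$

at cost $3\nu^2$. Relation (11) also gives $2\delta_s\equiv\delta_{2s}$ at cost $3$, where $\delta_n=0$.

Move all but the last two letters of the remainder into $G'$, using the last letter as partner. If the last two letters now have sum $c$, move one of them into $G'\cap(c-G')$, which has at least $3n/4$ elements. The resulting remainder $w$ has all its letters in $G'$.

At most $n/2$ values of $b$ violate one of the conditions $b,-b,-2b\in G'$, so choose a $b$ satisfying all three. The vector $v=e_b+e_{-2b}-e_{-b}$ is a good triple minus a good pair. Write $w-lv=\sum_ac_ae_a$. Then

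$$\sum_ac_a=0,\qquad\sum_ac_aa=0\ \text{ in }\mathbb Z_n,\qquad\sum_a|c_a|\le8m.$$

By (12), $w\equiv\sum_sn_s\delta_s$ at cost $O(m\nu^2)$, where $|n_s|\le8m$ and $n$ divides $\sum_sn_ss$.

In particular, $n_1$ is even. Replace $n_1\delta_1$ by $(n_1/2)\delta_2$, and continue carrying until nothing remains. Every coefficient encountered has absolute value at most $16m$, so the carrying costs $O(m\nu)$. Thus $w\equiv0$ at cost at most $C_0m\nu^2\le E$, for an absolute constant $C_0$.

### A.5. Absorption

Let $T$ be the sum of all good blocks. It is symmetric under negation, is supported in $G$, and has entries at most $5\nu^2$. It is therefore a sum of good pairs, each used at most $5\nu^2$ times.

Remove $2ET$ from the stock and add it to $w$. By Section A.4, $w+2ET$ is a combination of the good blocks with every coefficient at least $E$. The remaining stock still contains each good pair at least $E$ times. By (10), the product attached to the whole word lies in $\mathbb C[f_2,\dots,f_D]$. Such products span $\mathscr S_d$, which proves Lemma 7. □
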